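\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\title{Stability of Lossless Power Grids with Bounded Stochastic Inertia: How Accurate Is the Single-Machine Test?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the buses of a homogeneous power grid share one fluctuating inertia, the linearized swing equation splits into modes, and a single equivalent machine decides stability. We ask how much more harm the buses can do by fluctuating differently. The grid is lossless and grounded. The inertia of each bus stays in a positive interval, with no restriction on its distribution, speed or correlation with other buses. We assign each bus an explicit index, normalized so that the single machine loses stability at $1$. Every grid, homogeneous or not, is exponentially stable if all indices are below $8/9$. For homogeneous grids this certifies more than $1.94$ times the coupling strength that any common quadratic Lyapunov function can. The constant $8/9$ cannot be raised to $1$: for every ratio $M^+/M^->1$ of the inertia limits, a travelling wave of inertia destabilizes some homogeneous grid that withstands all shared fluctuations. For homogeneous grids, the best constant does tend to $1$ as the interval narrows, uniformly in size and topology. We also obtain an $\mathcal H_2$ bound and a region of attraction for the nonlinear swing equation.
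\end{abstract}

\section{Introduction}
As inverter-based generation displaces synchronous machines, the inertia of a grid comes to depend on weather, dispatch and controller settings \cite{ulbig}. An operator may know the range of the inertia in each area while knowing little about how the areas vary together.

Guo and Summers \cite{guo} modeled inverse inertia with multiplicative white noise. For homogeneous grids they gave a mean-square stability condition in which the network enters only through the largest Laplacian eigenvalue. This is the condition for one machine, namely the stiffest mode. Their model has a separate noise at each bus. Their appendix, however, replaces the diagonal part $\sum_iR_iQ_2R_i$ of a Gramian block by $Q_2$, which is the correct term when all buses share one noise. This suggests a question: \emph{can buses that fluctuate differently destabilize a grid that no shared fluctuation can, and by how much?} We study it for inertia that stays positive and bounded, in place of white noise.

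Several lines of work are close. Kasis, Timotheou and Polycarpou \cite{kasis} show that varying inertia can destabilize a network, and prove stability when its growth rate is limited. Srivastava, Hidalgo-Gonzalez and Cort\'es \cite{sri} allow arbitrary switching and certify controllers with a common quadratic Lyapunov function. Pates and Mallada \cite{pates} give bus-wise tests for time-invariant buses. Chikmagalur and Bamieh \cite{chik} analyze parametric resonance under small periodic changes of line weights. For one machine the problem is planar, and its exact solution by worst-case switching and non-quadratic Lyapunov functions is classical \cite{pyat,boscain,marg}. We know of no earlier result that compares a network with this exact planar threshold when each bus varies separately.

We define a loading index $r$ for which the single-machine threshold is $r=1$. A grid is called uniform if the inertia-to-damping ratio has the same range at all buses. For lossless grounded grids, the contributions are these.
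\begin{itemize}
\item Every grid with $r<8/9$ is stable under all inertia trajectories in the given intervals (Theorem 1). The Lyapunov function is the usual energy, with each inertia replaced by a function of the local state. It also gives an $\mathcal H_2$ bound and a nonlinear region of attraction.
\item The single-machine test is not exact. For every relative interval width, some uniform grid with $r<1$ is destabilized by a periodic inertia pattern (Theorem 2).
\item For uniform grids the test is asymptotically exact. If the relative half-width is $\epsilon$, then $r<1-C\sqrt\epsilon$ suffices, with an absolute constant $C$ (Theorem 3).
\end{itemize}

Section II sets up the model. Section III states the results, Section IV evaluates them, and Section V concludes. The longer proofs are in the Appendix.

\section{Problem formulation}
\subsection{System modelling}
Consider a connected lossless network with buses $0,1,\dots,N$ and line susceptances $b_{ij}>0$. Bus $0$ is grounded, so $\theta_0=0$ and the grounded Laplacian $L$ is positive definite. Let $D=\mathrm{diag}\{\beta_i\}$ with damping $\beta_i>0$. As in \cite{guo}, the inertia $M(t)=\mathrm{diag}\{M_i(t)\}$ divides the whole accelerating power:
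\begin{equation}\label{swing}
\dot\theta=\omega,\qquad \dot\omega=-M(t)^{-1}(L\theta+D\omega).
\end{equation}

\subsection{Frequency dynamics with bounded stochastic inertia}
Fix limits $0<M_i^-\le M_i^+$. An inertia trajectory is \emph{admissible} if it is measurable and $M_i(t)\in[M_i^-,M_i^+]$ for all $i$ and $t$.

\textbf{Definition 1: [Robust stability].} The grid is robustly stable if there are $C,\alpha>0$ such that
\[
|(\theta,\omega)(t)|\le Ce^{-\alpha t}|(\theta,\omega)(0)|,\qquad t\ge0,
\]
for every admissible inertia and every solution of \eqref{swing}.

A robustly stable grid is stable almost surely and in every moment, for every inertia process with admissible paths. The destabilizing trajectories below are all periodic. A uniformly random time shift turns each of them into a stationary process.

The grid is \emph{uniform} if $M_i^-/\beta_i$ and $M_i^+/\beta_i$ do not depend on $i$. This includes the homogeneous grids of \cite{guo}. Its relative half-width is $\epsilon=(M_i^+-M_i^-)/(M_i^++M_i^-)$. An inertia trajectory is \emph{shared} if $M_i(t)/\beta_i$ does not depend on $i$.

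\section{Stability conditions and performance}
\subsection{System reduction}
Put
\[
\nu=\lambda_{\max}(D^{-1}L),\quad \mu_i=\frac{\nu M_i}{\beta_i},\quad \mu_i^\pm=\frac{\nu M_i^\pm}{\beta_i}.
\]
With $x=D^{1/2}\theta$ and the new time $\nu t$, system \eqref{swing} becomes
\begin{equation}\label{red}
\dot x=v,\qquad \mu_i(t)\dot v_i=f_i,\qquad f=-Kx-v.
\end{equation}
Here $K=\nu^{-1}D^{-1/2}LD^{-1/2}$ satisfies $0\prec K\preceq I$ and has the eigenvalue $1$.

Let $Q_\mu(z)=z^2+z+\mu$ and
\begin{align*}
A(\mu)&=\mu\exp\int_0^\infty\frac{dz}{Q_\mu(z)},\\
B(\mu)&=\mu\exp\Big(-\int_{-\infty}^0\frac{dz}{|Q_\mu(z)|}\Big).
\end{align*}
Thus $B(\mu)<\mu<A(\mu)$, and $B(\mu)=0$ for $\mu\le1/4$. The \emph{loading index} of bus $i$ is
\begin{equation}\label{index}
r_i=\frac{\mu_i^+-\mu_i^-}{\mu_i^+-\mu_i^-+A(\mu_i^-)-B(\mu_i^+)},
\end{equation}
and $r=\max_ir_i$. Note that $r_i<1$ if and only if $B(\mu_i^+)<A(\mu_i^-)$. We also use
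\[
d_i=\sqrt{\mu_i^+}-\sqrt{\mu_i^-},\qquad d=\max_id_i .
\]
For uniform grids we drop the subscript on $\mu_i^\pm$.

\textbf{Lemma 1: [Bound on the index].} We have $r_i\le2d_i/\pi$.

The next statement is the classical planar criterion \cite{pyat,boscain,marg} in our notation.

\textbf{Proposition 1: [Single-machine test].} A uniform grid satisfies the bound of Definition 1 for all shared admissible inertia if and only if $r<1$.

Both are proved in the Appendix.

\subsection{Stability under arbitrary inertia}
\textbf{Theorem 1: [A margin of $9/8$ suffices].} Any grid with $r<8/9$ is robustly stable. Moreover, there is a continuously differentiable function
\[
V(\theta,\omega)=\tfrac12\theta^\intercal L\theta+\tfrac12\sum_i\widetilde M_i\,\omega_i^2,
\]
where $\widetilde M_i\in[M_i^-,M_i^+]$ is a function of $(L\theta)_i/\omega_i$, such that for every admissible inertia and almost every $t$,
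\begin{equation}\label{decay}
\dot V\le-\big(1-\tfrac98r\big)\,\omega^\intercal D\omega .
\end{equation}

\begin{proof}
See the Appendix.
\end{proof}

Together with Lemma 1, this gives a simple condition.

\textbf{Corollary 1: [Closed form].} The grid is robustly stable if $d<4\pi/9$. For equal damping $\beta$ and equal limits $M^-<M^+$, the condition reads
\[
\lambda_{\max}(L)<\frac{16\pi^2}{81}\,\frac{\beta^2}{\big(\sqrt{M^+}-\sqrt{M^-}\big)^2}.
\]

\textbf{Remark 1: [Quadratic certificates].} A uniform grid with $d\ge1$ has no strict common quadratic Lyapunov function. Such a function would restrict to one for the two companion matrices of $\mu^\pm\ddot x+\dot x+x=0$. Their product could then have no negative real eigenvalue \cite{shorten}. Its eigenvalues solve $\mu^-\mu^+s^2+(\mu^-+\mu^+-1)s+1=0$, which has a negative root exactly when $d\ge1$. Corollary 1 therefore improves the certified coupling by a factor of at least $16\pi^2/81>1.94$.

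\textbf{Remark 2: [Decentralized form].} The proof of Theorem 1 uses only $0\prec K\preceq I$, so $\nu$ may be any upper bound for $\lambda_{\max}(D^{-1}L)$. By Gershgorin's theorem, an operator can announce $\nu$ and let each bus verify $2L_{ii}\le\nu\beta_i$ and $r_i<8/9$.

\textbf{Corollary 2: [$\mathcal H_2$ bound].} Add $\eta\dot W$ to the equation for $\dot\omega$ in \eqref{swing}, where $W$ is a standard Wiener process independent of the inertia. If $r<8/9$, then from the zero initial state
\[
\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\omega^\intercal D\omega\,dt\le\frac{\eta^2\sum_iM_i^+}{2(1-9r/8)}.
\]
For the constant inertia $M_i^+$, the left side equals $\frac12\eta^2\sum_iM_i^+$.

\begin{proof}
Condition on the inertia and apply the It\^o isometry. The expectation is at most $\eta^2\sum_i\int_0^T\mathbb E\,J_i(s)\,ds$, where $J_i(s)=\int_s^\infty\omega^\intercal D\omega\,dt$ for the solution of \eqref{swing} that starts from $(0,e_i)$ at time $s$. By \eqref{decay}, $(1-9r/8)J_i(s)\le M_i^+/2$. For the constant inertia, energy balance gives $J_i=M_i^+/2$.
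\end{proof}

For the nonlinear model, replace $L\theta$ in \eqref{swing} by $\nabla U(\theta)$, where
\[
U(\theta)=-\sum_{\text{lines}}b_{ij}\cos(\theta_i-\theta_j)-\sum_iP_i\theta_i
\]
and the injections $P_i$ are constant. Let $\Theta$ be the compact set on which $|\theta_i-\theta_j|\le\pi/2$ for every line.

\textbf{Corollary 3: [Region of attraction].} Suppose that $r<8/9$ and that $\nabla U(\theta^*)=0$ at an interior point of $\Theta$. If $\theta(0)\in\Theta$ and
\[
U(\theta(0))+\tfrac12\sum_iM_i^+\omega_i(0)^2<\min_{\partial\Theta}U,
\]
then $(\theta,\omega)\to(\theta^*,0)$ for every admissible inertia.

\begin{proof}
In $V$, replace $\frac12\theta^\intercal L\theta$ by $U$ and $L\theta$ by $\nabla U$. The proof of \eqref{decay} uses $K$ only through $\dot f=-Kv-\dot v$ and $0\preceq K\preceq I$. Both hold on $\Theta$ for the scaled Hessian, because $0\preceq\nabla^2U\preceq L$ there. Since $U\le V$, the trajectory stays in a compact subset of the interior of $\Theta$. Also $\omega$ is bounded and square integrable, and $\dot\omega$ is bounded, so $\omega\to0$. The accelerating power is Lipschitz in time. If it did not tend to zero, some $\omega_i$ would change by a fixed amount on arbitrarily late intervals. Hence $\nabla U(\theta)\to0$. Strict convexity of $U$ in the interior of $\Theta$ gives $\theta\to\theta^*$.
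\end{proof}

\subsection{Accuracy of the single-machine test}
\textbf{Theorem 2: [Some margin is necessary].} For every $\rho>1$ there is a grid with equal damping, equal limits satisfying $M^+/M^-=\rho$, and $r<1$, that has an exponentially growing solution under a periodic admissible inertia. All buses follow the same two-level signal, with different delays.

\textbf{Theorem 3: [Narrow intervals].} A uniform grid with $\epsilon>0$ is robustly stable if
\begin{equation}\label{narrow}
(\mu^+-\mu^-)\big(1+\sqrt{\pi\epsilon/2}\big)^2<\pi\sqrt{\mu^-}.
\end{equation}
There is an absolute constant $C$ such that every uniform grid with $r<1-C\sqrt\epsilon$ is robustly stable.

\begin{proof}
See the Appendix for both theorems.
\end{proof}

Let $r^*(\epsilon)$ be the infimum of $r$ over all uniform grids of relative half-width $\epsilon\in(0,1)$ that are not robustly stable. The three theorems answer our question as follows:
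\begin{equation}\label{summary}
\max\big\{\tfrac89,\;1-C\sqrt\epsilon\big\}\le r^*(\epsilon)<1 .
\end{equation}

\section{Numerical results}
Table \ref{tab} lists the values of $d^2$ at which a uniform grid reaches $r=8/9$ and $r=1$. They are rounded evaluations of \eqref{index}. For fixed inertia limits and equal damping, $d^2$ is proportional to $\lambda_{\max}(L)$. The true limit for any topology lies between the last two rows.

\begin{table}[htbp]
\centering
\caption{Critical values of $d^2$ for uniform grids}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
$M^+/M^-$ & $\to1$ & $4$ & $\to\infty$\\
\hline
No quadratic certificate from & 1 & 1 & 1\\
\hline
Robustly stable below & 1.95 & 1.98 & 2.47\\
\hline
Not robustly stable from & 2.47 & 2.50 & 3.04\\
\hline
\end{tabular}
\end{table}

Consider the four-area network of \cite{guo}, with the susceptances of the listed line impedances and area 4 grounded. Then $\lambda_{\max}(L)\approx3.90$. Take $\beta=M^+=1$. Corollary 1 allows the inertia of each area to move arbitrarily in $[0.09,1]$. No quadratic certificate exists even for $[0.24,1]$. A shared signal in $[0.03,1]$ destabilizes the grid.

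\section{Conclusion and outlooks}
In a uniform lossless grid with bounded inertia, buses that fluctuate differently can do strictly more harm than a shared fluctuation. The loss is at most a factor $9/8$ in the loading index, and it vanishes as the inertia interval narrows. The sufficient condition also covers heterogeneous buses and, within an explicit region, nonlinear power flows.

We have not determined $r^*(\epsilon)$, and we do not claim that either lower bound in \eqref{summary} is optimal. Line losses, governor dynamics and networks without a grounded bus are left for future work.

\section*{Appendix}
\subsection{Proof of Theorem 1}
We begin with a standard integral criterion, in the manner of Datko \cite{datko}. Write $X=(x,v)$.

\textbf{Lemma 2.} If $\int_0^\infty|v|^2dt\le C|X(0)|^2$ for all solutions of \eqref{red} and all admissible inertia, then the grid is robustly stable.

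\begin{proof}
We claim that $\int_0^1|v|^2\ge c|X(0)|^2$ for some $c>0$ independent of the inertia. Otherwise, take solutions with $|X(0)|=1$ and $\int_0^1|v|^2\to0$. They are uniformly Lipschitz on $[0,1]$. Along a subsequence, $v\to0$ and $x\to x^*$ uniformly, with $x^*$ a constant unit vector. Then $f\to-Kx^*\ne0$, so some $\dot v_i$ keeps one sign and stays away from zero. This contradicts $v\to0$.

By time shifts, $Y(t)=\int_t^\infty|v|^2$ satisfies $c|X(t)|^2\le Y(t)-Y(t+1)$ and $Y(t)\le C|X(t)|^2$. Hence $Y(t+1)\le(1-c/C)Y(t)$, and $|X|^2\le Y/c$ decays at a uniform exponential rate.
\end{proof}

\emph{Step 1: a state-dependent inertia.} Fix a bus. In this step and the next, $r$, $\mu^\pm$, $v$ and $f$ refer to that bus. For $z>0$ put $\mu_*=\mu^-$, and for $z<0$ put $\mu_*=\mu^+$. Let $Q=Q_{\mu_*}$ and
\[
E(z)=\begin{cases}\exp\int_z^\infty ds/Q(s),&z>0,\\[2pt]
\exp\big(-\int_{-\infty}^zds/|Q(s)|\big),&z<0.\end{cases}
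\]
If $Q_{\mu^+}$ has real zeros, then $E$ vanishes between the smallest one and $0$. In all cases $E$ is continuous and $(QE)'=2zE$ on each half-line. Define
\[
k=1+z-zE,\qquad \psi=QE-(z+1)^2-\mu_* .
\]
Direct calculation gives
\begin{equation}\label{ids}
\psi'=-2k,\qquad \psi+(z+1)k=\mu_*(E-1).
\end{equation}

We have $0\le k\le1$. The upper bound holds because $E-1$ has the sign of $z$. The lower bound is clear for $-1\le z<0$. For $z>0$ or $z<-1$, the inequality $Q(s)>s(s+1)>0$ holds on the range of integration and gives $zE\le z+1$.

Since $1/Q(s)=1/(s(s+1))+O(s^{-4})$, we have $E=(1+1/z)(1+O(|z|^{-3}))$ as $|z|\to\infty$. Therefore $k=O(z^{-2})$ and $\psi=O(|z|^{-1})$. At the origin, $k(0\pm)=1$, and $\psi(0+)-\psi(0-)$ is the denominator of \eqref{index}. It follows that
\[
m(z)=\mu_*+r\psi(z)
\]
extends to a $C^1$ function on $\mathbb R$ with $m'=-2rk$. It decreases from $\mu^+$ at $-\infty$ to $\mu^-$ at $+\infty$.

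\emph{Step 2: one bus.} Let $S(v,f)=\frac12m(z)v^2$ with $z=f/v$, and let $S(0,f)=0$. Then
\[
\partial_vS=(m+rzk)v,\qquad \partial_fS=-rkv .
\]
Both are $O(|v|)$, so $S$ is $C^1$ on $\mathbb R^2$. Write $u$ for this bus's entry of the vector $Kv$, so that $\dot f=-u-\dot v$. If $vf\ne0$, then \eqref{ids} gives
\[
\dot S=\frac{\mu_*}{\mu(t)}(1-r+rE)\,vf+rk\,vu .
\]
The factor $1-r+rE$ is nonnegative when $r\le1$. The choice of $\mu_*$ gives $\mu_*vf/\mu(t)\le vf$. Also $(E-1)vf=(1-k)v^2$. Thus
\begin{equation}\label{bus}
\dot S\le vf+r(1-k)v^2+rk\,vu .
\end{equation}
This also holds if $vf=0$, where we take $k=0$ when $v=0$.

\emph{Step 3: the network.} Let $\mathcal V=\frac12x^\intercal Kx+\sum_iS_i$ and $w=(I-K)v$. The first term of $\mathcal V$ has derivative $-v^\intercal f-|v|^2$. Summing \eqref{bus}, now with $r=\max_ir_i$, gives
\begin{equation}\label{sum}
\dot{\mathcal V}\le-(1-r)|v|^2-\sum_ir_ik_iv_iw_i .
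\end{equation}
We have $|r_ik_i-r/2|\le r/2$. Also $v^\intercal w\ge|w|^2$, because $0\preceq I-K\preceq I$. Hence
\[
\sum_ir_ik_iv_iw_i\ge\frac r2\big(|w|^2-|v||w|\big)\ge-\frac r8|v|^2 .
\]
This is the classical bound for the symmetrized product of two positive contractions \cite{strang}. We conclude that $\dot{\mathcal V}\le-(1-9r/8)|v|^2$. Since $0\le\mathcal V\le C|X|^2$, Lemma 2 applies. In the original units, $V=\nu\mathcal V$ has the stated form and satisfies \eqref{decay}. \hfill$\blacksquare$

\subsection{Proof of Proposition 1}
Under shared inertia, \eqref{red} splits into scalar systems with $K\in(0,1]$. For each of them the sum in \eqref{sum} is nonnegative. So $r<1$ gives stability by Lemma 2.

Now let $r\ge1$. Then $B(\mu^+)\ge A(\mu^-)$, and in particular $\mu^+>1/4$. Consider the mode
\begin{equation}\label{one}
\mu(t)\ddot y+\dot y+y=0,\qquad y(0)=-1,\quad\dot y(0)=0 .
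\end{equation}
With $f=-y-\dot y$, the ratio $z=f/\dot y$ starts at $+\infty$ and obeys $\dot z=-Q_\mu(z)/\mu$. Use $\mu^-$ until $z=0$, and then $\mu^+$ until $z=-\infty$. The two phases last
\begin{equation}\label{times}
t_1=\int_0^\infty\!\frac{\mu^-\,ds}{s^2+s+\mu^-},\quad
t_2=\int_0^\infty\!\frac{\mu^+\,ds}{s^2-s+\mu^+}.
\end{equation}
In each phase, $\mu\dot y^2+y\dot y+y^2$ is proportional to $e^{-t/\mu}$. It equals $y^2$ when $\dot y=0$, and $\mu\dot y^2$ when $f=0$. Hence $\dot y(t_1)^2=1/A(\mu^-)$, and at $T=t_1+t_2$,
\[
\dot y(T)=0,\qquad y(T)=\sqrt{B(\mu^+)/A(\mu^-)}\ge1 .
\]
Repeating the signal with period $T$ gives a solution that does not decay. \hfill$\blacksquare$

\subsection{Proof of Lemma 1}
For $\zeta>-1$ define the analytic function
\[
g(\zeta)=\int_0^\infty\frac{2\zeta\,ds}{s^2+2\zeta s+1}.
\]
With $\zeta=1/(2\sqrt\mu)$ we have $A(\mu)=\mu e^{g(\zeta)}$, and $B(\mu)=\mu e^{g(-\zeta)}$ if $\zeta<1$. On $(-1,1)$, $g=2\zeta\arccos\zeta/\sqrt{1-\zeta^2}$. It follows that $g'(0)=\pi$ and that $(1-\zeta^2)g''-3\zeta g'=-4$ for all $\zeta>-1$.

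Let $c=\pi^2/2-2$ and $\Pi(\zeta)=1+\pi\zeta+c\zeta^2$, which is positive on $\mathbb R$. The function $h=g'-\Pi'/\Pi$ satisfies
\begin{gather*}
(1-\zeta^2)h'-3\zeta h=\zeta R(\zeta)/\Pi^2,\\
R(\zeta)=\pi(2c-5)+(2c^2-4c-8)\zeta-\pi c\,\zeta^2 .
\end{gather*}
The coefficients of $R$ are approximately $2.73$, $-2.51$ and $-9.22$, so $R(0)>0>R(\pm1)$. Therefore $Y=|1-\zeta^2|^{3/2}h$ first increases and then decreases on each of $(-1,0)$ and $(0,1)$, and it increases on $(1,\infty)$. Since $Y(-1+)=2\pi$ and $Y(0)=Y(1)=0$, we get $h\ge0$.

Thus $e^g\ge\Pi$ on $[0,\infty)$ and $e^g\le\Pi$ on $(-1,0]$. That is,
\[
A(\mu)\ge\mu+\tfrac\pi2\sqrt\mu+\tfrac c4,\qquad B(\mu)\le\mu-\tfrac\pi2\sqrt\mu+\tfrac c4 .
\]
The second bound also holds when $B=0$, because $\Pi>0$. The denominator of \eqref{index} is therefore at least $\frac\pi2\big(\sqrt{\mu_i^-}+\sqrt{\mu_i^+}\big)$. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}
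We start with a critical machine and arrange delayed copies of it on a circle. Each time harmonic of its motion then lies in a spatial Fourier mode, whose stiffness can be changed separately. We show that lowering the stiffness seen by a suitable harmonic causes growth.

\emph{Step 1: the critical machine.} The ratio $B(\rho s)/A(s)$ increases strictly and continuously from $0$ to $\rho$ on $s>1/(4\rho)$. Choose $\mu^+=\rho\mu^-$ so that it equals $1$. Let $\mu(t)$ be the $T$-periodic signal from the proof of Proposition 1. The solution of \eqref{one} is then antiperiodic: $y(t+T)=-y(t)$. By Liouville's formula, the other Floquet multiplier is $-\exp(-\int_0^T\mu^{-1})\ne-1$. Comparing the integrands in \eqref{times} gives $0<t_1<T/2$.

On $[0,T)$ put $\gamma=\mu^{-1}\exp\int_0^t\mu^{-1}$ and $p=\gamma\dot y$, and extend $p$ antiperiodically. For every antiperiodic $\phi\in H^2_{\rm loc}$,
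\begin{equation}\label{adj}
\int_0^Tp\,(\mu\ddot\phi+\dot\phi+\phi)\,dt=0 .
\end{equation}
Indeed, in each phase the integrand is the derivative of $\gamma\mu\dot y\dot\phi-\gamma f\phi$. This expression is continuous at $t_1$, where $f=0$. It takes equal values at $0$ and $T$, because $\dot y=0$ there and $\gamma(T-)/\gamma(0)=A(\mu^-)/B(\mu^+)=1$.

\emph{Step 2: the network.} Take an odd $q\ge1$, an integer $n>q$, and $N=2n$ ungrounded buses, indexed here by $j\in\mathbb Z_N$. Put $D=I$ and
\[
L_\delta=I-\frac{\mathbf1\mathbf1^\intercal}{2N}-\delta Z,\qquad Z_{jl}=\frac1N\cos\frac{\pi q(j-l)}n .
\]
For $0\le\delta<1/2$, the off-diagonal entries are negative and the row sums are $1/2$. So $L_\delta$ is a grounded Laplacian. Its eigenvalues are $1/2$, $1-\delta/2$ and $1$, hence $\nu=1$ and $K=L_\delta$. Give bus $j$ the inertia $\mu(t+jT/n)$.

Restrict to the invariant subspace $x_{j+n}=-x_j$, on which $K=I-\delta Z$. Since $K$ is circulant,
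\[
(\Phi_\delta x)_j(t)=x_{j-1}(t+T/n)
\]
maps solutions to solutions. We regard $\Phi_\delta$ as a matrix acting on initial data. Its $n$th power is minus the period map.

At $\delta=0$ the buses decouple, and each has two distinct multipliers. So $\Phi_0^n$ is diagonalizable and invertible, and hence so is $\Phi_0$. A fixed vector of $\Phi_0$ is determined by its component $x_0$, which must be a multiple of $y$. Thus $1$ is an algebraically simple eigenvalue. It continues analytically to a real eigenvalue $e^{\sigma(\delta)T/n}$ with $\sigma(0)=0$. The corresponding solution has the form
\[
x_j(t)=e^{\sigma t}y_\delta(t+jT/n),
\]
where $y_\delta$ is antiperiodic and $y_0=y$. The equation for $j=0$ is
\begin{multline*}
\mu(\partial_t+\sigma)^2y_\delta+(\partial_t+\sigma)y_\delta+y_\delta\\
=\frac\delta N\sum_{l}\cos\frac{\pi ql}n\;y_\delta(t+lT/n).
\end{multline*}
Differentiate at $\delta=0$, multiply by $p$, integrate, and use \eqref{adj}. This gives $\sigma'(0)J=s_{q,n}$, where $J=\int_0^Tp\,(2\mu\dot y+y)\,dt$ and
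\[
s_{q,n}=\frac1N\sum_l\cos\frac{\pi ql}n\int_0^Tp(t)\,y(t+lT/n)\,dt .
\]
The number $J$ does not depend on $q$ or $n$.

\emph{Step 3: $s_{q,n}$ takes both signs.} Let $\xi=\pi q/T$ and $\hat\phi_q=\int_0^T\phi\,e^{-\mathbf j\xi t}dt$, where $\mathbf j^2=-1$. The sum is a Riemann sum, and
\[
\lim_{n\to\infty}s_{q,n}=T^{-1}\,\mathrm{Re}\big(\overline{\hat p_q}\,\hat y_q\big).
\]
Both $p$ and $y$ are piecewise smooth. Modulo $T$, the only jump of $p$ is at $t_1$, of size $a_1\ne0$. The function $y$ is $C^1$, and the only jump of $\ddot y=f/\mu$ is at $0$, of size $a_2\ne0$. Integration by parts gives
\[
\hat p_q=\frac{a_1e^{-\mathbf j\xi t_1}}{\mathbf j\xi}+O(\xi^{-2}),\quad
\hat y_q=\frac{a_2}{(\mathbf j\xi)^3}+O(\xi^{-4}).
\]
With $\varphi=\pi t_1/T\in(0,\pi/2)$, we obtain
\[
\mathrm{Re}\big(\overline{\hat p_q}\,\hat y_q\big)=-a_1a_2\,\xi^{-4}\cos q\varphi+O(\xi^{-5}).
\]
Over odd $q$, the sequence $\cos q\varphi$ has mean $0$ and mean square $1/2$. So its upper limit is positive and its lower limit is negative. Hence $s_{q,n}$ takes both signs. It follows that $J\ne0$ and that $\sigma'(0)>0$ for some pair $(q,n)$.

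Fix this pair and a small $\delta>0$. The period map then has spectral radius greater than $1$. By continuity, this persists when both inertia levels are multiplied by a factor slightly below $1$, with the switching times unchanged. By the monotonicity in Step 1, the new limits have $r<1$. \hfill$\blacksquare$

\subsection{Proof of Theorem 3}
Bernstein's inequality in $L^1$ has constant $n$ for trigonometric polynomials of degree $n$ \cite{zyg}. We need the smaller constant for nonnegative polynomials. We use it only as a tool, claim no priority for it, and include a proof for completeness.

\textbf{Lemma 3.} If $F\ge0$ is a trigonometric polynomial of degree at most $n$, then $\int_0^{2\pi}|F'|\le\frac{2n}\pi\int_0^{2\pi}F$. If a real $u\in L^2(\mathbb R)$ has spectrum in $[-\Xi,\Xi]$, then $\int|u\dot u|\le\frac2\pi\Xi\int u^2$.

\begin{proof}
Let $n\ge1$, and let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $n$. Let $c$ be the maximum of $\frac12\int|F'|$ over nonnegative $F\in\mathcal T$ with $\int F=1$. By convexity, it is attained at an extreme point $F$ of this set.

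This $F$ has $2n$ real zeros modulo $2\pi$, counted with multiplicity. Otherwise $F=F_0F_1$, with $F_0\ge0$ of degree less than $n$ and $F_1>0$. We could then perturb $F$ by small multiples of $\pm F_0H$, where $H\ne0$ has degree at most $1$ and $\int F_0H=0$.

Let $\tau_j$ be the distinct zeros. Since $F$ is a constant times a product of factors $\sin^2((t-\tau_j)/2)$, $\log F$ is strictly concave between consecutive zeros. So each such arc contains exactly one critical point $s_j$. For nonnegative $H\in\mathcal T$, interlacing gives
\[
\sum_jH(s_j)-\sum_jH(\tau_j)\le\tfrac12\int|H'|\le c\int H,
\]
with equality for $H=F$. The difference of the outer terms is thus a positive functional on $\mathcal T$. By the Riesz extension theorem, it is represented by a positive measure, which must be supported on the zeros of $F$. Hence
\begin{equation}\label{quad}
c\int H=\sum_aw(a)H(a),\qquad H\in\mathcal T,
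\end{equation}
where $a$ runs over all $s_j$ and $\tau_j$, and $w(s_j)=1$. Write $w_j=w(\tau_j)$ and $\kappa_j=F''(\tau_j)\ge0$.

For each node $a$, apply \eqref{quad} to $F'(t)\cot\frac{t-a}2$, which lies in $\mathcal T$ and vanishes at the other nodes. This gives
\[
w(a)F''(a)=G(a):=\frac c2\,\mathrm{p.v.}\!\int F'(t)\cot\frac{t-a}2\,dt .
\]
Integration by parts shows that $G(\tau_j)>0$, so $\kappa_j>0$. The function $G$ is a multiple of the conjugate function of $F'$. Hence $G$ and $F''$ both lie in $\mathcal T$ and have mean zero. Applying \eqref{quad} to $G-F''$ gives
\[
\sum_j\kappa_j(w_j^2-w_j)=0 .
\]
Next, $H=(F')^2/(2F)$ is a nonnegative element of $\mathcal T$, with $H(s_j)=0$ and $H(\tau_j)=\kappa_j$. So
\[
\sum_j\kappa_jw_j=c\int H\ge\tfrac12\int|H'|\ge\sum_j\kappa_j .
\]
The last two displays give $\sum_j\kappa_j(w_j-1)^2\le0$, so every weight equals $1$. All zeros are double, so there are $2n$ nodes. Taking $H=1$ in \eqref{quad} yields $c=n/\pi$.

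For the second claim, periodize $F=u^2$ with period $2\ell$. The result is a nonnegative trigonometric polynomial with frequencies at most $2\Xi$. By the first claim and the triangle inequality,
\[
\int_{|t|<\ell}|F'|-\int_{|t|>\ell}|F'|\le\frac{4\Xi}\pi\int_{\mathbb R}F .
\]
Now let $\ell\to\infty$.
\end{proof}

Suppose that a uniform grid is not robustly stable. We show that \eqref{narrow} fails. Put $\bar\mu=(\mu^++\mu^-)/2$ and $\Omega=(\mu^-)^{-1/2}$. Write $\mathrm{diag}\{\mu_i(t)\}=\bar\mu(I+\Delta(t))$, so that $|\Delta_{ii}|\le\epsilon$.

By Lemma 2 there are solutions with $|X(0)|=1$ and horizons $T$ such that $\int_0^T|v|^2\to\infty$. Set $\Delta=0$ outside $[0,T]$, so that each solution decays after time $T$. For $t<0$ put $x=\chi(t)(x(0)+tv(0))$, where $\chi$ is a fixed smooth cutoff equal to $1$ near $0$. After normalization we have a sequence $x\in H^2(\mathbb R)$ with
\[
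\bar\mu(I+\Delta)\dot v+v+Kx=\phi,\quad \|v\|=1,\quad\|\phi\|\to0,
\]
where $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. Pairing the equation with $\dot v$ gives $\|\dot v\|\le\Omega+o(1)$. Pairing it with $v$ gives
\begin{equation}\label{work}
1\le\bar\mu\epsilon\sum_i\int|v_i\dot v_i|+o(1).
\end{equation}

Let $e=\phi/\bar\mu-\Delta\dot v$, so that $\|e\|\le\epsilon\Omega+o(1)$. The Fourier transforms satisfy
\[
(-\xi^2+\mathbf j\xi/\bar\mu+K/\bar\mu)\,\hat x=\hat e .
\]
Taking the real part of the inner product with $\hat x$ gives $(\xi^2-\Omega^2)|\hat x|\le|\hat e|$. Fix $\Xi>\Omega$ and split $v=u+h$, where $u$ carries the frequencies $|\xi|\le\Xi$. Then $\|u\|\le1$ and
\[
\|h\|\le\frac{\Xi\,\|e\|}{\Xi^2-\Omega^2},\qquad\|\dot h\|\le\frac{\Xi^2\|e\|}{\Xi^2-\Omega^2}.
\]
Write $v_i\dot v_i=u_i\dot u_i+u_i\dot h_i+h_i\dot v_i$. Apply Lemma 3 to the first term and the Cauchy--Schwarz inequality to the others:
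\[
\sum_i\int|v_i\dot v_i|\le\frac2\pi\Xi+\frac{\epsilon\,\Omega\,\Xi}{\Xi-\Omega}+o(1).
\]
For $\Xi=\Omega(1+\sqrt{\pi\epsilon/2})$, the right side tends to $\frac2\pi\Omega(1+\sqrt{\pi\epsilon/2})^2$. Since $2\bar\mu\epsilon=\mu^+-\mu^-$, inequality \eqref{work} now contradicts \eqref{narrow}. This proves the first statement.

For the second, we may assume $\epsilon\le1/2$ by taking $C\ge\sqrt2$. We may also assume $d\ge1$, by Corollary 1. Then $\mu^->1$ and $(\mu^-)^{-1/2}=O(\epsilon)$. Since $g'(0)=\pi$ in the proof of Lemma 1, the denominator of \eqref{index} equals
\[
\tfrac\pi2\big(\sqrt{\mu^-}+\sqrt{\mu^+}\big)+O(1)=\pi\sqrt{\mu^-}\,(1+O(\epsilon)),
\]
with absolute constants. So \eqref{narrow} follows from $r<1-C\sqrt\epsilon$ when $C$ is large enough. \hfill$\blacksquare$

\begin{thebibliography}{13}
\bibitem{ulbig} A.~Ulbig, T.~S. Borsche, and G.~Andersson, ``Impact of low rotational inertia on power system stability and operation,'' \emph{IFAC Proceedings Volumes}, vol.~47, no.~3, pp.~7290--7297, 2014.
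\bibitem{guo} Y.~Guo and T.~H. Summers, ``A performance and stability analysis of low-inertia power grids with stochastic system inertia,'' in \emph{American Control Conference}, 2019. Extended version: arXiv:1903.00635.
\bibitem{kasis} A.~Kasis, S.~Timotheou, and M.~Polycarpou, ``On the stability properties of power networks with time-varying inertia,'' arXiv:2301.09202, 2023.
\bibitem{sri} P.~Srivastava, P.~Hidalgo-Gonzalez, and J.~Cort\'es, ``Learning invariant stabilizing controllers for frequency regulation under variable inertia,'' arXiv:2203.04502, 2022.
\bibitem{pates} R.~Pates and E.~Mallada, ``Robust scale-free synthesis for frequency control in power systems,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~6, no.~3, 2019.
\bibitem{chik} K.~Chikmagalur and B.~Bamieh, ``Parametric resonance in networked oscillators,'' arXiv:2406.11117, 2024.
\bibitem{pyat} E.~S. Pyatnitskiy and L.~B. Rapoport, ``Criteria of asymptotic stability of differential inclusions and periodic motions of time-varying nonlinear control systems,'' \emph{IEEE Transactions on Circuits and Systems I}, vol.~43, no.~3, 1996.
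\bibitem{boscain} U.~Boscain, ``Stability of planar switched systems: the linear single input case,'' \emph{SIAM Journal on Control and Optimization}, vol.~41, no.~1, 2002.
\bibitem{marg} M.~Margaliot and G.~Langholz, ``Necessary and sufficient conditions for absolute stability: the case of second-order systems,'' \emph{IEEE Transactions on Circuits and Systems I}, vol.~50, no.~2, 2003.
\bibitem{shorten} R.~N. Shorten and K.~S. Narendra, ``On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, no.~4, 2003.
\bibitem{datko} R.~Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM Journal on Mathematical Analysis}, vol.~3, no.~3, 1972.
\bibitem{strang} W.~G. Strang, ``Eigenvalues of Jordan products,'' \emph{American Mathematical Monthly}, vol.~69, no.~1, 1962.
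\bibitem{zyg} A.~Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
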